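\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Central Limit Theorems and Approximation Theory:\\ Inverse Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test functions that are well approximated by sums of ridge functions satisfy central limit theorems that are free of the dimension. We prove converses. If a bounded Borel function satisfies a Berry--Esseen bound $(B/n)^{\alpha}$ for all isotropic sub-Gaussian summands, then its Hermite expansion up to any fixed degree is $\eps$-close to a function of $\mathrm{poly}(B/\eps)$ linear forms. We also characterize the noise stable statistics that satisfy a dimension-free invariance principle jointly with low-degree polynomials. Under assumptions on the marginals of the summands, they are approximately functions of boundedly many linear forms. A Poincar\'e inequality adds exactly the quadratic forms, and matching $p$ Gaussian moments up to a bounded error then adds exactly the polynomials of degree at most $p$.
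\end{abstract}

\section{Introduction}
Let $X,X_1,X_2,\ldots$ be independent and identically distributed random vectors in $\R^d$ that are isotropic, i.e., have mean zero and identity covariance. Put $W_n=n^{-1/2}\sum_{i=1}^nX_i$ and let $Z\sim N(0,I_d)$. For a Borel function $f$ and a class $\cP$ of distributions, the worst error in the central limit theorem is
\[
\Delta_n(f;\cP):=\sup_{X\in\cP}\,|\E[f(W_n)]-\E[f(Z)]|.
\]
In a fixed dimension, the families of functions over which weak convergence is always uniform were characterized by \citet{billingsley1967} in terms of average oscillation. The corresponding finite sample bounds \citep[Chapter 13]{bhattacharya2010} hold for all Borel functions, but they grow polynomially with $d$.

\citet{kuchibhotla2023} asks for bounds that adapt to the individual function, and so improve when $f$ is smooth or has a small intrinsic dimension. The proposal there and in \citet{banerjee2023} is to approximate $f$ by superpositions of functions whose level sets are half-spaces or Euclidean balls. In the case of half-spaces only the univariate central limit theorem is needed, and the dimension disappears from the bound. In the language of approximation theory these are \emph{direct} theorems: good approximation implies fast convergence.

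This article is about the \emph{inverse} theorems. Does fast convergence imply good approximation, or are there dimension-free central limit theorems that this method cannot explain? The lower bounds we know of concern either a supremum over a large class of test functions or a specially constructed function; see, e.g., \citet{zhai2018}, \citet{huang2024}, \citet{choudhury2026} and \citet{zhilova2026}. They give no information about an arbitrary given $f$. We prove two results.
\begin{enumerate}
\item Suppose $|f|\le1$ and $\Delta_n(f;\cP)\le(B/n)^{\alpha}$ for all $n$, where $\cP$ is the sub-Gaussian class. Then $f$ is a function of polynomially many (in $B$) linear forms, plus a remainder that is almost orthogonal to the polynomials of a prescribed degree (Theorem~\ref{thm:inverse}). No regularity of $f$ is assumed, and $d$ plays no role.
\item For noise stable statistics, which include Lipschitz functions, we give a necessary and sufficient condition for a dimension-free joint invariance principle (Theorem~\ref{thm:characterization}). Under assumptions on marginals, the building blocks are linear forms. Under a Poincar\'e inequality they are linear and quadratic forms, whose level sets include the half-spaces and balls of \citet{kuchibhotla2023}.
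\end{enumerate}
It follows that, up to a small perturbation, the sample size needed for a Lipschitz function is polynomially equivalent to its intrinsic dimension. It also follows that a symmetric statistic can have a Berry--Esseen bound that is polylogarithmic in $d$, as the maximum does \citep{cck2017}, only if it is noise sensitive.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation and records the direct theorems. Section~\ref{sec:inverse} states the inverse theorems and the estimate behind them. Section~\ref{sec:applications} gives applications, and Section~\ref{sec:discussion} lists what remains open. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|_2$ for the Euclidean norm of a vector or a tensor, and $\|g\|_\gamma^2=\E\|g(Z)\|_2^2$. The letter $G$, with or without decorations, denotes a standard Gaussian vector.

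\paragraph{Hermite expansions.} The symmetric Hermite tensors $H_k(x)\in(\R^d)^{\otimes k}$ are defined by
\[
\sum_{k\ge0}\langle H_k(x),y^{\otimes k}\rangle/k!=\exp(\langle x,y\rangle-\|y\|_2^2/2).
\]
For a tensor $T$ of order $k$, let $I(T)=\langle T,H_k(\cdot)\rangle$, so that $\|I(T)\|_\gamma^2\le k!\|T\|_2^2$. A square integrable $f$ has the orthogonal expansion $f=\sum_kf_k$, where
\[
\widehat f_k=\E[f(Z)H_k(Z)],\qquad f_k=I(\widehat f_k)/k!,\qquad\|f_k\|_\gamma^2=\|\widehat f_k\|_2^2/k!.
\]
We use two standard facts \citep[Section 2.7]{nourdin2012}. By \emph{hypercontractivity}, a polynomial $P$ of degree at most $k$ satisfies $(\E|P(Z)|^q)^{1/q}\le C(k,q)\|P\|_\gamma$. By the \emph{product formula}, $\prod_aI(T_a)$ is the sum of $I(T)$ over all ways of obtaining a tensor $T$ from $\bigotimes_aT_a$ by contracting disjoint pairs of indices, the two indices in each pair coming from different factors.

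For a subspace $V$ with orthogonal projection $\Pi_V$, let $f^V(x)=\E[f(\Pi_Vx+\Pi_{V^\perp}Z)]$. This is the best approximation of $f$ in $\|\cdot\|_\gamma$ by a function of $\Pi_Vx$, and its Hermite coefficients are $\Pi_V^{\otimes k}\widehat f_k$.

A family $\cF$ of functions, defined on spaces of varying dimension, is \emph{noise stable} if
\[
\lim_{k\to\infty}\,\sup_{f\in\cF}\,\sum_{j>k}\|f_j\|_\gamma^2=0.
\]
Since $\sum_jj\|f_j\|_\gamma^2=\|\nabla f\|_\gamma^2$, the $1$-Lipschitz functions form such a family. So do the indicators of sets with bounded Gaussian surface area \citep{ledoux1994}. A bounded sequence of functions is \emph{noise sensitive} if $\|f_j\|_\gamma\to0$ along the sequence for each $j\ge1$. These notions are due to \citet{bks1999}.

\paragraph{Classes of distributions.} Let $\cP_1$ be the class of isotropic $X$ with $\E e^{\langle y,X\rangle}\le e^{2\|y\|_2^2}$ for all $y$. For $p\ge2$, let $\cP_p$ be the class of isotropic $X$ that are $2$-Lipschitz images of a standard Gaussian vector (of any dimension) and satisfy
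\begin{equation}\label{eq:matching}
\|\E H_j(X)\|_2\le1\quad\text{for }3\le j\le p.
\end{equation}
Condition~\eqref{eq:matching} is empty for $p=2$, and it holds if the first $p$ moments of $X$ are Gaussian. For $p\ge2$, the members of $\cP_p$ satisfy the Poincar\'e inequality $\mathrm{Var}\,g(X)\le4\E\|\nabla g(X)\|_2^2$. We have $\cP_1\supset\cP_2\supset\cdots$, and $Z$ belongs to every class. We keep these classes small because this makes the inverse theorems stronger.

\paragraph{Direct theorems.} For isotropic $X$ in $\R^m$, the $2$-Wasserstein distance between $W_n$ and $Z$ is at most $4(2\E\|X\|_2^4/n)^{1/2}$ \citep[Corollary 2.2]{fang2026}; see also \citet{bonis2020}. Hence a $1$-Lipschitz function $g$ of $m$ linear forms satisfies
\begin{equation}\label{eq:direct-junta}
\Delta_n(g;\cP_1)\le Cm/\sqrt n
\end{equation}
with an absolute constant $C$. We also need the following form of the invariance principle of \citet{rotar1979} and \citet{moo2010}. A proof is given in Appendix~\ref{app:direct}.

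\begin{proposition}\label{prop:direct}
Let $p\ge1$. Every polynomial $P$ of degree at most $p$ satisfies
\[
\Delta_n(\cos P;\cP_p)\le C(p)(1+\|P\|_\gamma^3)/\sqrt n.
\]
\end{proposition}

\section{Inverse Theorems}\label{sec:inverse}
\subsection{Linear forms}
Our first result is a converse of~\eqref{eq:direct-junta} that holds for every bounded Borel function. It is proved in Appendix~\ref{app:inverse}.

\begin{theorem}\label{thm:inverse}
For every $k\ge1$ and $\alpha>0$ there is a constant $C=C(k,\alpha)$ with the following property. Let $d\ge1$ and $B\ge1$, and let $f:\R^d\to[-1,1]$ be a Borel function such that
\begin{equation}\label{eq:BE}
\Delta_n(f;\cP_1)\le(B/n)^{\alpha}\quad\text{for all }n\ge1.
\end{equation}
Then for every $\eps\in(0,1)$ there is a subspace $V\subseteq\R^d$ with
\[
\dim V\le(2B/\eps)^{C}\qquad\text{and}\qquad\sum_{j\le k}\|(f-f^V)_j\|_\gamma^2\le\eps^2.
\]
\end{theorem}

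The number $B$ is the sample size at which~\eqref{eq:BE} becomes informative. If $f$ is also $1$-Lipschitz, the choice $k=\lceil\eps^{-2}\rceil$ gives $\|f-f^V\|_\gamma\le2\eps$. For isotropic summands, then, smoothness cannot substitute for a small intrinsic dimension. The conclusion resembles the junta theorem of \citet{friedgut1998}. However, a bound on the gradient alone gives no such conclusion in Gaussian space, as $\tanh((\|x\|_2^2-d)/\sqrt d)$ shows. The low-dimensional structure comes from~\eqref{eq:BE}.

\subsection{Quadratic forms and higher degrees}
We now turn to a condition that is both necessary and sufficient. Define
\[
\cT_{p,m}=\Big\{\sum_{a=1}^mc_a\cos P_a:\ |c_a|\le m,\ \deg P_a\le p,\ \|P_a\|_\gamma\le m\Big\}.
\]
The polynomials $P_a$ may have constant terms. The members of $\cT_{1,m}$ are sums of $m$ ridge functions, that is, networks with one hidden layer of width $m$.

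\begin{theorem}\label{thm:characterization}
Let $p\ge1$, and let $\cF$ be a noise stable family of Borel functions with values in $[-1,1]$, defined on Euclidean spaces of arbitrary dimensions. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $t>0$,
\[
\lim_{n\to\infty}\ \sup\big\{\Delta_n(\cos(af+P);\cP_p):\ f\in\cF,\ |a|\le t,\ \deg P\le p,\ \|P\|_\gamma\le t\big\}=0.
\]
\item[(b)] For every $\eps>0$ there are $m$ and $n_0$ such that each $f\in\cF$ has an approximant $g\in\cT_{p,m}$ with
\[
\E|f(W_n)-g(W_n)|\le\eps\quad\text{for all }n\ge n_0\text{ and all }X\in\cP_p.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:characterization}. Condition (a) says that the characteristic functions of $(f(W_n),P(W_n))$ and $(f(Z),P(Z))$ become close, uniformly in the dimension. In (b), one approximant serves for all distributions in $\cP_p$, including those for which $W_n$ and $Z$ are nearly mutually singular.

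The theorem is not sensitive to the exact definition of the classes. The implication from (a) to (b) holds for any class containing $\cP_p$, and the converse uses only Proposition~\ref{prop:direct}. In view of Appendix~\ref{app:direct}, $\cP_1$ may be enlarged to all isotropic distributions with a fixed $L_4$--$L_2$ moment equivalence constant, the moment assumption used in \citet{kuchibhotla2023}. Likewise $\cP_p$, $p\ge2$, may be enlarged to all isotropic distributions that satisfy~\eqref{eq:matching} and have a fixed Poincar\'e constant.

\subsection{Flat tensors}
Both theorems rest on one estimate. For a tensor $T$ of order $j\ge2$, let
\[
\flat(T)=\max\{\langle T,U\otimes_SU'\rangle:\ \emptyset\ne S\subsetneq\{1,\ldots,j\},\ \|U\|_2=\|U'\|_2=1\},
\]
where $U$ carries the indices in $S$ and $U'$ the others. This is the largest operator norm of a matrix obtained by splitting the indices of $T$ into two nonempty groups. For vectors set $\flat=0$. We call $T$ \emph{$\eta$-flat} if $\|T\|_2\le1$ and $\flat(T)\le\eta$.

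\begin{proposition}\label{prop:flat}
For every $k\ge2$ there are $c,C>0$, depending only on $k$, with the following property. Let $f:\R^d\to[-1,1]$ be Borel, $n\ge1$ and $0<\delta\le c$. Let $T_1,\ldots,T_j$ be $(\delta/n)^C$-flat tensors whose orders are positive and add up to $k$. Suppose that either
\begin{enumerate}
\item[(a)] $\Delta_n(f;\cP_1)\le\delta$ and at least one of the orders exceeds $1$; or
\item[(b)] $\Delta_n(f;\cP_p)\le\delta$ for some $p\ge2$, and all the orders exceed $p$.
\end{enumerate}
Then $|\langle\widehat f_k,T_1\otimes\cdots\otimes T_j\rangle|\le C\delta^c$.
\end{proposition}

The idea of the proof (Appendix~\ref{app:flat}) is as follows. If $T$ is flat and has order at least two, the gradient of $I(T)$ is close to a centered vector field with a tiny Lipschitz constant. Moving a Gaussian vector a long way along this field shifts $I(T)$, while every one-dimensional marginal hardly changes. A large enough shift in each summand survives the averaging in $W_n$. So $I(T)$ acts as a hidden coordinate whose location we control, and a function that obeys the central limit theorem cannot depend on it.

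Flatness is the eigenregularity of \citet{de2014}, and it is the condition behind the fourth moment theorem of \citet{nualart2005}. Decompositions of Gaussian polynomials into well-behaved factors, which we use to pass from Proposition~\ref{prop:flat} to the theorems, appear in \citet{de2014}, \citet{kane2017} and \citet{herry2024}. The new ingredient is the construction of independent, identically distributed and exactly isotropic summands that detect these factors.

\section{Applications}\label{sec:applications}
\subsection{Sample size and intrinsic dimension}
Let $\dim_\eps(f)$ be the least dimension of a subspace $V$ with $\|f-f^V\|_\gamma\le\eps$. Let $B_\eps(f)$ be the infimum of those $B\ge1$ for which some Borel $g$, with $|g|\le1$ and $\|f-g\|_\gamma\le\eps$, satisfies $\Delta_n(g;\cP_1)\le\sqrt{B/n}$ for all $n$.

\begin{corollary}\label{cor:dimension}
For every $1$-Lipschitz $f:\R^d\to[-1,1]$ and every $\eps\in(0,1)$,
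\[
\tfrac12\dim_{3\eps}(f)^{c(\eps)}\ \le\ B_\eps(f)\ \le\ C(1+\dim_\eps(f))^2,
\]
where $c(\eps)>0$ depends only on $\eps$ and $C$ is absolute.
\end{corollary}

The upper bound is~\eqref{eq:direct-junta} with $g=f^V$. For the lower bound, apply Theorem~\ref{thm:inverse} to $g$ with $k=\lceil\eps^{-2}\rceil$. The part of $f-f^V$ of degree at most $k$ then has norm at most $2\eps$, and the rest has norm at most $\eps$.

\subsection{Symmetric statistics}
Call $f$ \emph{symmetric} if it is invariant under a group of orthogonal maps that acts irreducibly on $\R^d$, such as the signed permutations of the coordinates.

\begin{corollary}\label{cor:symmetric}
If $f:\R^d\to[-1,1]$ is symmetric and satisfies~\eqref{eq:BE}, then $\|f_k\|_\gamma\le3Bd^{-c(k,\alpha)}$ for every $k\ge1$, with $c(k,\alpha)>0$. In particular, a sequence of such functions with $\alpha$ fixed, $d\to\infty$ and $B=d^{o(1)}$ is noise sensitive.
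\end{corollary}

To see this, view $\widehat f_k$ as a $d\times d^{k-1}$ matrix. The symmetric matrix $\widehat f_k\widehat f_k^{\top}$ commutes with the group, so it is a multiple of the identity. Hence $\|(f^V)_k\|_\gamma^2\le\dim V/d$. Apply Theorem~\ref{thm:inverse} with $\eps=2Bd^{-1/(2C)}$, for which $\dim V\le\sqrt d$. If this $\eps$ is at least one, the claim is trivial.

The indicators of the cubes $\{\|x\|_\infty\le t\}$ satisfy~\eqref{eq:BE} with $B$ polylogarithmic in $d$ \citep{cck2017}. Corollary~\ref{cor:symmetric} shows that this is impossible for any noise stable family of symmetric statistics with variances bounded away from zero.

\subsection{Examples}
Let $h_k$ denote the univariate Hermite polynomials. The tensor $T=d^{-1/2}\sum_ae_a^{\otimes k}$, $k\ge2$, is $d^{-1/2}$-flat, and $I(T)=d^{-1/2}\sum_ah_k(x_a)$. As $d\to\infty$, $\E[I(T)\tanh I(T)]$ has a positive limit under the Gaussian law. By Propositions~\ref{prop:direct} and~\ref{prop:flat}, the statistics $\tanh I(T)$, $d\ge1$, therefore satisfy the conditions of Theorem~\ref{thm:characterization} for $p=k$ and fail them for $p=k-1$. Thus each step of the hierarchy is strict. The case $k=2$ is the Euclidean norm.

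The same polynomials show that the exponent in Theorem~\ref{thm:inverse} must grow with the degree. The following result is proved in Appendix~\ref{app:example}.

\begin{proposition}\label{prop:example}
Let $k\ge4$ and $f(x)=\sin\big((k!\,d)^{-1/2}\sum_{a=1}^dh_k(x_a)\big)$. Then~\eqref{eq:BE} holds with $\alpha=1/2$ and $B=C(k)d^{3/(k-3)}$. For all large $d$, we have $\|(f-f^V)_k\|_\gamma\ge1/4$ whenever $\dim V\le d/16$.
\end{proposition}

Consequently $C(k,1/2)\ge(k-3)/3$ in Theorem~\ref{thm:inverse}.

\section{Discussion}\label{sec:discussion}
For noise stable test functions, and summands restricted only through their marginals, approximability by ridge sums is necessary for a dimension-free central limit theorem. Three questions remain. First, the best exponent in Theorem~\ref{thm:inverse} is not determined: the one given by our proof grows much faster with $k$ than the linear lower bound above. Theorem~\ref{thm:characterization} is proved by compactness and gives no rate. Second, our results do not restrict the noise sensitive part of a function, and we do not know which noise sensitive statistics behave like the maximum. Third, our summands have dependent coordinates. This is essential, since with independent coordinates the multilinear polynomials of every fixed degree obey an invariance principle \citep{moo2010}. An inverse theorem for that setting would need different building blocks.

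\appendix
\section{Proof of Proposition~\ref{prop:direct}}\label{app:direct}
Here constants depend only on $p$. Write $P=\sum_{j\le p}I(T_j)$ with $T_j$ symmetric of order $j$, and set
\[
P^*=\sum_{j\le p}n^{-j/2}\sum_{i_1,\ldots,i_j\text{ distinct}}\langle T_j,X_{i_1}\otimes\cdots\otimes X_{i_j}\rangle.
\]
We claim that $\E(P(W_n)-P^*)^2\le C\|P\|_\gamma^2/n$. This is trivial for $p=1$. For $p\ge2$, the Poincar\'e inequality gives, for symmetric $T$ of order $j\le p$,
\[
\mathrm{Var}\langle T,H_j(X)\rangle\le4j^2\sum_{a=1}^d\E\langle T(e_a,\cdot),H_{j-1}(X)\rangle^2.
\]
By~\eqref{eq:matching} and induction on $j$, $\E\langle T,H_j(X)\rangle^2\le C\|T\|_2^2$. The generating function yields
\[
\langle T_j,H_j(W_n)\rangle=n^{-j/2}\sum_{j_1+\cdots+j_n=j}\frac{j!}{j_1!\cdots j_n!}\Big\langle T_j,\bigotimes_iH_{j_i}(X_i)\Big\rangle.
\]
Split each factor of positive order into its mean and a centered part. The means vanish in orders one and two. Terms whose centered factors involve different sets of summands are orthogonal. Hence the terms with $u$ centered factors and $b$ means contribute at most $C\|T_j\|_2n^{b+u/2-j/2}$ in $L_2$. Since $j\ge u+3b$, the exponent is at most $-1/2$ unless $u=j$. The terms with $u=j$ make up $P^*$, and the claim follows.

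Now replace the $X_i$ in $P^*$ by Gaussian vectors, one at a time. At step $i$ we have $P^*=A_i+\langle B_i,X_i\rangle$, where $(A_i,B_i)$ is independent of $X_i$ and $\E\|B_i\|_2^2\le C\|P\|_\gamma^2/n$. The $L_4$--$L_2$ equivalence of the marginals gives
\[
\E(a+\langle y,X\rangle)^4\le a^4+8a^2\|y\|_2^2+C\|y\|_2^4.
\]
From this, Bonami's induction on the number of summands \citep[see][]{moo2010} shows that the $L_4$ and $L_2$ norms of multilinear polynomials of degree at most $p$ are comparable. Thus $\E|\langle B_i,X_i\rangle|^3\le C\|P\|_\gamma^3n^{-3/2}$, and the same holds with a Gaussian vector in place of $X_i$. By a second order Taylor expansion, each replacement changes $\E\cos P^*$ by at most $C\|P\|_\gamma^3n^{-3/2}$. Sum over $i$, and apply the claim to both $X$ and $Z$.\qed

\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}
In this appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $k$. Operators act on bounded Borel functions with the supremum norm. All of them are convolutions, so they commute. Let $\sP_th(x)=\E h(x+\sqrt tG)$ and $\sigma=1/(2k)$. For $T$ of order $j\le k$, Gaussian integration by parts gives
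\begin{equation}\label{eq:heat}
\langle T,\nabla^j\rangle\sP_th(x)=t^{-j/2}\E[h(x+\sqrt tG)\langle T,H_j(G)\rangle].
\end{equation}
In particular $\|\langle T,\nabla^j\rangle\sP_\sigma\|\le C\|T\|_2$ and $\widehat f_k=\nabla^k\sP_1f(0)$.

\subsection{A small shift of a hidden coordinate}
For symmetric $T$ of order $j$, let $u_T(x)\in\R^d$ be the contraction of $T$ with $H_{j-1}(x)$.

\begin{lemma}\label{lem:lipschitz}
Let $0<\lambda\le c$, and let $T$ be symmetric and $\lambda^C$-flat, of order $2\le j\le k$. There is a $\lambda^3$-Lipschitz map $v_T:\R^d\to\R^d$ with $\E v_T(G)=0$, $\sup_x\|v_T(x)\|_2\le\lambda^{-2}$ and $\|v_T-u_T\|_\gamma\le\lambda$.
\end{lemma}

\begin{proof}
Let $\eta=\lambda^{20k+16}$ and assume that $T$ is $\eta$-flat. For $1\le i\le j-1$, regard $N_i(x)=\nabla^iu_T(x)$ as a $d\times d^i$ matrix. It is a constant multiple of the contraction of $T$ with $H_{j-1-i}(x)$. Let $T\otimes_rT$ be the contraction of two copies of $T$ along $r$ indices. For $1\le r<j$ it has norm at most $\flat(T)\|T\|_2\le\eta$. The product formula gives
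\[
\E\|N_i(G)\|_{\mathrm{op}}^4\le\E\|N_i(G)N_i(G)^\top\|_2^2\le C\sum_{r=i}^{j-1}\|T\otimes_rT\|_2^2\le C\eta^2.
\]
Therefore $\max_i\|N_i(G)\|_{\mathrm{op}}\le\eta^{1/4}$ except with probability $C\eta$. Define
\[
\Omega=\{x:\ \|u_T(x)\|_2\le\lambda^{-2}/2,\ \max_i\|N_i(x)\|_{\mathrm{op}}\le\eta^{1/4}\}.
\]
The map $u_T$ is $\lambda^3$-Lipschitz on $\Omega$. For points at distance at least $\lambda^{-5}$, this follows from the bound on $\|u_T\|_2$. For closer points, the Taylor expansion of the polynomial $u_T$ at $x$ gives
\[
\|u_T(y)-u_T(x)\|_2\le k\eta^{1/4}\lambda^{-5k}\|y-x\|_2\le\lambda^3\|y-x\|_2.
\]
Extend $u_T|_\Omega$ to $\R^d$ by Kirszbraun's theorem, and compose the extension with the projection onto the ball of radius $\lambda^{-2}/2$. The resulting map $v$ is $\lambda^3$-Lipschitz and equals $u_T$ on $\Omega$. By hypercontractivity $\E\|u_T(G)\|_2^4\le C$, so
\[
\|v-u_T\|_\gamma^2\le4\E\big[\|u_T(G)\|_2^2\mathbf 1\{\|u_T(G)\|_2>\lambda^{-2}/2\}\big]+C\lambda^{-4}\eta\le C\lambda^4.
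\]
Since $u_T$ is centered, $v_T=v-\E v(G)$ has all the required properties.
\end{proof}

\begin{lemma}\label{lem:step}
Let $0<\tau\le s\le c$. For $2\le j\le k$ let $U_j$ be a symmetric $\tau^C$-flat tensor of order $j$, and put $\sD=\sum_{j=2}^k\langle U_j,\nabla^j\rangle$. There is an $s$-Lipschitz map $v$ with $\E v(G)=0$ such that the vectors $Y^{\pm}=sG\pm v(G)$ and the operators $\mathsf A_\pm h(x)=\E h(x+Y^\pm)$ satisfy:
\begin{enumerate}
\item[(i)] $\|(\mathsf A_\pm-\sP_{s^2}\mp\tau\sD\sP_{s^2})\sP_\sigma\|\le C\tau^2$;
\item[(ii)] $\|\Cov(v(G))\|_2\le\tau^4$;
\item[(iii)] if $p<k$ and $U_j=0$ for all $j\le p$, then $\|\E H_j(Y^\pm/s)\|_2\le\tau^4$ for $1\le j\le p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=k\tau^{-k}$ and $\lambda=\tau^{C_1}$, where $C_1=C_1(k)$ is large; in particular $A^2\lambda\le\tau^2$. With the maps from Lemma~\ref{lem:lipschitz}, set
\[
u=\tau\sum_js^{1-j}u_{U_j},\qquad v=\tau\sum_js^{1-j}v_{U_j}.
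\]
Then $v$ is bounded by $A\lambda^{-2}$, its Lipschitz constant is at most $A\lambda^3\le s$, and $\|v-u\|_\gamma\le A\lambda$.

Let $G,G'$ be jointly Gaussian with cross-covariance $\rho I_d$, where $0\le\rho\le1$, and put $\Xi_\rho=\langle v(G),v(G')\rangle$. This is a $2A^2\lambda$-Lipschitz function of a standard Gaussian vector. Its mean is within $CA^2\lambda$ of
\[
\mu(\rho):=\E\langle u(G),u(G')\rangle=\tau^2\sum_{j=2}^k(j-1)!\,\|U_j\|_2^2\,(\rho/s^2)^{j-1}.
\]
By Gaussian concentration,
\begin{equation}\label{eq:overlap}
\Xi_\rho-\mu(\rho)\ \text{ has sub-Gaussian norm at most }\ CA^2\lambda.
\end{equation}
Since $\|\Cov(v(G))\|_2^2=\E\,\Xi_0^2$ and $\mu(0)=0$, this proves (ii).

For (i) we use a conditional form of the second moment computation for Gaussian mixtures \citep{ingster2003}. By translation it suffices to evaluate at $x=0$. Let $|h|\le1$, $t=\sigma/2$, $F=\sP_th$ and $Z_0=sG+\sqrt tG_1$, with $G_1$ independent of $G$. Then $\mathsf A_\pm\sP_\sigma h(0)=\E F(Z_0\pm v(G))$. Define $R_y(x)=e^{\langle x,y\rangle-\|y\|_2^2/2}-1-\langle x,y\rangle$. For all $z,y,y'$,
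\begin{align*}
F(z+y)-F(z)-\langle\nabla F(z),y\rangle&=\E[h(z+\sqrt tG_2)R_{y/\sqrt t}(G_2)],\\
\E[R_y(G_2)R_{y'}(G_2)]&=e^{\langle y,y'\rangle}-1-\langle y,y'\rangle.
\end{align*}
Substitute $z=Z_0$ and $y=\pm v(G)$, average over $G$ given $Z_0$, and apply the Cauchy--Schwarz inequality in $(Z_0,G_2)$. Two copies of $G$ that are conditionally independent given $Z_0$ have cross-covariance $\rho I_d$ with $\rho=s^2/(s^2+t)$. For this $\rho$ we have $\mu(\rho)\le C\tau^2$. Hence, by~\eqref{eq:overlap},
\[
\big|\E[F(Z_0\pm v(G))-F(Z_0)\mp\langle\nabla F(Z_0),v(G)\rangle]\big|^2\le\E[e^{\Xi_\rho/t}-1-\Xi_\rho/t]\le C\tau^4.
\]
Here $\E F(Z_0)=\sP_{s^2}\sP_\sigma h(0)$. Since $\|\nabla F\|_2\le C$, replacing $v$ by $u$ in the linear term costs at most $CA\lambda\le C\tau^2$. Integration by parts in $G$ gives $\E\langle\nabla F(Z_0),u(G)\rangle=\tau\sD\sP_{s^2}\sP_\sigma h(0)$. This proves (i).

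For (iii), let $a_{l,i}=\|\E[H_l(G)\otimes v(G)^{\otimes i}]\|_2^2$. The Hermite expansion of $v^{\otimes i}$ shows that $\sum_l\rho^la_{l,i}/l!=\E\,\Xi_\rho^i$. Under the assumption of (iii), $\mu(\rho)\le CA^2\rho^p$. Take $\rho=\lambda^{1/p}$. For $1\le i\le p$ and $l\le p-1$, \eqref{eq:overlap} gives
\[
a_{l,i}\le C\rho^{-l}(A^2\lambda)^i\le CA^2\lambda^{1/p}.
\]
Finally, $H_j(x+y)$ is the symmetrization of $\sum_i\binom jiH_{j-i}(x)\otimes y^{\otimes i}$, and $\E H_j(G)=0$. So $\|\E H_j(Y^\pm/s)\|_2\le Cs^{-p}A\lambda^{1/(2p)}$, which is at most $\tau^4$ when $C_1$ is large.
\end{proof}

\subsection{Construction of the summands}
We now prove Proposition~\ref{prop:flat}. Symmetrizing the factors $T_a$ preserves flatness and does not change the inner product with $\widehat f_k$. That inner product equals $\sD_1\cdots\sD_r\partial_{w_1}\cdots\partial_{w_l}\sP_1f(0)$. Here $w_1,\ldots,w_l$ are the factors of order one, and $\sD_1,\ldots,\sD_r$ are the differential operators defined by the others. We have $r\ge1$ and $r+l<k$, and $l=0$ in case (b). Polarize separately in the $\sD_a$ and in the $w_a$. It then suffices to bound
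\[
J=\sD^r\partial_w^l\sP_1f(0),
\]
where $w$ is a unit vector and $\sD=r^{-1}\sum_a\pm\sD_a$. By~\eqref{eq:heat}, $|J|\le C$. Set
\[
R=1/\delta,\qquad N=\lceil(n/\delta)^6\rceil,\qquad M=nN,\qquad s=\frac1{2\sqrt M},\qquad\tau=\kappa s,
\]
where $\kappa\in[\delta,1]$ will be chosen at the end. No constant below depends on $\kappa$. Since $\tau\ge(\delta/n)^5$, Lemma~\ref{lem:step} applies to $\sD$ once the flatness exponent in the proposition is large enough.

Let $\Gamma\sim N(0,\frac34I_d-\frac14ww^\top)$. For $\xi\in\R$ and $\omega\in\{\pm1\}^M$, define
\[
\Phi(\xi,\omega)=\E f\Big(\tfrac12\xi w+\Gamma+\sum_{a=1}^MY_a^{\omega_a}\Big),
\]
where the random terms are independent and $Y_a^\pm$ is distributed as $Y^\pm$. This depends on $\omega$ only through its number of plus signs. For $|b|\le\sqrt M/2$, let $\Psi(\xi,b)$ be the mean of $\Phi(\xi,\omega)$ when the signs are independent with mean $t=b/\sqrt M$. Differentiating the likelihood of $\omega$ gives
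\begin{equation}\label{eq:score}
\partial_b^j\Psi(\xi,b)=\E_t[\Phi(\xi,\omega)S_j(\omega)],\qquad S_j=M^{-j/2}\sum_{a_1,\ldots,a_j\text{ distinct}}\ \prod_{i=1}^j\frac{\omega_{a_i}-t}{1-t^2}.
\end{equation}
For $j\ge1$ we have $\E_tS_j=0$ and $\E_tS_j^2\le j!(4/3)^j$. Thus $|\partial_b^j\Psi|\le C$ for $j\le k+2$. From now on $\xi$ is a standard normal variable.

\paragraph{Step 1: $J$ is close to a derivative of $\Psi$.} Let $\mathsf E=(\mathsf A_++\mathsf A_-)/2$ and $\mathsf O=(\mathsf A_+-\mathsf A_-)/2$. A sign with mean $t$ corresponds to the operator $\mathsf E+t\mathsf O$. Also $\frac12\xi w+\Gamma\sim N(0,\frac34I_d)$. Integrating by parts in $\xi$, we get
\[
\E[h_l(\xi)\partial_b^r\Psi(\xi,0)]=2^{-l}M^{-r/2}\frac{M!}{(M-r)!}\,\mathsf O^r\mathsf E^{M-r}\partial_w^l\sP_{3/4}f(0).
\]
By Lemma~\ref{lem:step}(i) and telescoping,
\[
\|(\mathsf O-\tau\sD\sP_{s^2})\sP_\sigma\|\le C\tau^2,\qquad\|(\mathsf E^{M-r}-\sP_{s^2}^{M-r})\sP_\sigma\|\le CM\tau^2\le C\kappa^2.
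\]
Since $(r+l+1)\sigma\le1/2$, we can take from $\sP_{3/4}$ one factor $\sP_\sigma$ for each $\mathsf O$, one for each $\partial_w$, and one for $\mathsf E^{M-r}$. Using $Ms^2=1/4$ and $\tau\sqrt M=\kappa/2$, we obtain
\begin{equation}\label{eq:identify}
\E[h_l(\xi)\partial_b^r\Psi(\xi,0)]=2^{-l-r}\kappa^r(J+O(\kappa)).
\end{equation}

\paragraph{Step 2: admissible summands.} Let $\omega\in\{\pm1\}^N$ be random signs, which may depend on $\xi$. Consider
\[
X'=\tfrac12\xi w+\Gamma+\sqrt n\sum_{a=1}^NY_a^{\omega_a},\qquad K=\Cov(X')-I_d,
\]
where $\Gamma$ and the $Y_a^\pm$ are independent of $(\xi,\omega)$. In both cases below, $\|K\|_2\le\tau^2$. Let $X$ be obtained from $X'$ by replacing the covariance of $\Gamma$ with $\Cov(\Gamma)-K$. Then $X$ is isotropic.

Given $(\xi,\omega)$, the vector $X-\frac12\xi w$ is centered. It is also the image of a standard Gaussian vector under a map whose squared Lipschitz constant is at most $1+Nn(2s)^2=2$. Hence $\E e^{\langle y,X\rangle}\le e^{(1+1/8)\|y\|_2^2}$, and $X\in\cP_1$.

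In the normalized sum of $n$ copies, the correction by $K$ again changes only the covariance of an independent Gaussian term, from $\Cov(\Gamma)\succeq I_d/2$ to $\Cov(\Gamma)-K$. By Pinsker's inequality this costs $O(\|K\|_2)=O(\delta)$ in total variation. Let $(\xi_i,\omega^{(i)})$, $i\le n$, be independent copies of $(\xi,\omega)$, and put $\bar\xi=n^{-1/2}\sum_i\xi_i$. Whenever $X$ belongs to the class in the hypothesis, we conclude that
\begin{equation}\label{eq:use}
\E\,\Phi\big(\bar\xi,(\omega^{(1)},\ldots,\omega^{(n)})\big)=\E f(Z)+O(\delta).
\end{equation}

\paragraph{Step 3: case (b).} Take $\omega\in\{\pm1\}^N$ deterministic. Lemma~\ref{lem:step}(iii) with $j=2$ gives $\|K\|_2\le\tau^4$. Now $X$ itself is a $2$-Lipschitz image of a standard Gaussian vector. Moreover,
\[
\E e^{\langle y,X\rangle-\|y\|_2^2/2}=e^{-\langle y,Ky\rangle/2}\prod_{a=1}^N\E e^{\sqrt n\langle y,Y^{\omega_a}\rangle-ns^2\|y\|_2^2/2}.
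\]
Each factor on the right has constant term one. By Lemma~\ref{lem:step}(iii), its Taylor coefficients of orders $1,\ldots,p$ have norm at most $\tau^4$. Since $(N+1)\tau^4\le\tau^2$, it follows that $\|\E H_j(X)\|_2\le C\tau^2\le1$ for $1\le j\le p$. So $X\in\cP_p$.

By~\eqref{eq:use}, $\E\Phi(\xi,\omega)=\E f(Z)+O(\delta)$ for every $\omega\in\{\pm1\}^M$ whose number of plus signs is a multiple of $n$. Flipping one sign changes $\Phi$ by at most $2\|\mathsf O\sP_\sigma\|\le C\tau$, and $n\tau\le\delta$. The same estimate therefore holds for all $\omega$. By~\eqref{eq:score}, the left side of~\eqref{eq:identify} is $O(\delta)$.

\paragraph{Step 4: case (a).} Two new difficulties arise. If $\sD$ has a term of order two, isotropy forces the signs to have mean zero. Also, to reach the factor $\partial_w^l$ we must make the signs depend on $\xi$.

Fix $|b|\le R$ and $|\theta|\le1$. Let $\zeta$ be a Bernoulli variable with mean $\delta/n$, independent of $\xi$, and put
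\[
\beta=\frac{\theta}{\sqrt n}\,\xi\,\mathbf 1\{|\xi|\le nR\}+\frac bn\Big(1-\frac{n\zeta}{\delta}\Big).
\]
Then $\E\beta=0$ and $|\beta|\le3nR^2$. Given $(\xi,\zeta)$, let the $N$ signs be independent with mean $n\beta/\sqrt M$, which is at most $3\delta$ in absolute value. Each sign has unconditional mean zero, and the vectors $Y_a^{\omega_a}$ are conditionally centered. So the cross terms in $\Cov(X')$ vanish and $K=M\Cov(v(G))$. By Lemma~\ref{lem:step}(ii), $\|K\|_2\le\tau^2$. Hence~\eqref{eq:use} holds.

Let $\beta_1,\ldots,\beta_n$ be the values of $\beta$ in the $n$ summands. With probability $1-O(\delta)$, we have $|\bar\xi|\le R$ and $\sum_i\beta_i=b+\theta\bar\xi$. Conditionally on all the $(\xi_i,\zeta_i)$, the $M$ signs are independent, and the average of their means is $\sum_i\beta_i/\sqrt M$.

We use the following theorem of \citet{ehm1991}. A sum of $M$ independent Bernoulli variables with means $q_a$, whose average is $\bar q$, is within
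\[
\frac{\sum_a(q_a-\bar q)^2}{(M+1)\bar q(1-\bar q)}
\]
of $\mathrm{Bin}(M,\bar q)$ in total variation. In our case this bound is $O(\delta^2)$. Since $\Phi$ depends only on the number of plus signs, \eqref{eq:use} becomes
\begin{equation}\label{eq:lines}
\Theta(b,\theta):=\E[\Psi(\xi,b+\theta\xi)\mathbf 1\{|\xi|\le R\}]=\E f(Z)+O(\delta)\qquad(|b|\le R,\ |\theta|\le1).
\end{equation}

The derivatives of $\Theta$ of order at most $k+2$ are bounded by $C$. Finite differences with step $\delta^{1/(k+2)}$, together with~\eqref{eq:lines}, show that its derivatives of orders $1,\ldots,k+1$ are $O(\delta^{1/(k+2)})$. For $0\le i\le l$, put $\psi_i(b)=\E[\xi^i\Psi(\xi,b)\mathbf 1\{|\xi|\le R\}]$. Then $|\psi_i|\le C$, and
\[
\psi_i^{(i+1)}(b)=\partial_b\partial_\theta^i\Theta(b,0)=O(\delta^{1/(k+2)})\qquad(|b|\le R).
\]

The boundedness of $\psi_i$ on this long interval now controls its lower derivatives. Let $\ell=\delta^{-1/(k+2)^2}\le R-1$ and $|b|\le1$. By the last display, the Taylor polynomial of $\psi_i$ of degree $i$ at $b$ is bounded by $C$ on $[b-\ell,b+\ell]$. For $i\ge1$, its linear coefficient $\psi_i'(b)$ is therefore $O(1/\ell)$. For $i=0$, the same bound follows from the display itself. So $\psi_i'=O(\delta^c)$ on $[-1,1]$. As the higher derivatives of $\psi_i$ are bounded, finite differences give $\psi_i^{(r)}(0)=O(\delta^c)$, with a smaller $c$.

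Expand $h_l$ in monomials, and note that the event $|\xi|>R$ contributes $O(\delta)$. We conclude that the left side of~\eqref{eq:identify} is $O(\delta^c)$.

\paragraph{Step 5: conclusion.} In both cases, \eqref{eq:identify} gives $|J|\le C(\kappa+\kappa^{-k}\delta^c)$ for some $c\in(0,1]$. Choose $\kappa=\delta^{c/(k+1)}$.\qed

\section{Proof of Theorem~\ref{thm:inverse}}\label{app:inverse}
It suffices to treat one degree at a time, with $\eps/k$ in place of $\eps$, and then add the subspaces. Degree zero contributes nothing, and for degree one we take the span of $\widehat f_1$. So fix a degree $k\ge2$.

\paragraph{A greedy decomposition.} Let $\|T\|_2\le1$ and $\eta>0$. We claim that $T=T^\flat+\sum_ic_i\,U_i\otimes_{S_i}U_i'$, where $T^\flat$ is $\eta$-flat, the $U_i,U_i'$ are unit tensors of positive order, and $\sum_i|c_i|\le1/\eta$. Indeed, as long as the current remainder has $c_i:=\flat(\cdot)>\eta$, subtract $c_i$ times a maximizing product. This lowers its squared norm by $c_i^2>\eta c_i$, which proves the claim. If the first index of $T$ lies in a given subspace, the same is true of each maximizing product and of $T^\flat$.

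\paragraph{A recursion.} Let $V$ be spanned by the top $m$ left singular vectors of the $d\times d^{k-1}$ matrix $\widehat f_k$. If $m\ge d$, take $V=\R^d$. For $1\le j\le k$, define
\[
a_j=\sup|\langle\widehat f_k,T_1\otimes\cdots\otimes T_j\rangle|.
\]
The supremum is over tensors of norm at most one, with positive orders adding up to $k$, such that the first index of $T_1$ lies in $V^\perp$. Since $\|\widehat f_k\|_2^2\le k!$, we have $a_k\le\sqrt{k!/m}$. By the symmetry of $\widehat f_k$,
\begin{equation}\label{eq:a1}
\|(f-f^V)_k\|_\gamma^2=\|\widehat f_k-\Pi_V^{\otimes k}\widehat f_k\|_2^2/k!\le ka_1^2/k!\le a_1^2.
\end{equation}

Let $c,C$ be the constants of Proposition~\ref{prop:flat}. For $0<\delta\le c$, set $n=\lceil B\delta^{-1/\alpha}\rceil$ and $\eta=(\delta/n)^C$. Then $\Delta_n(f;\cP_1)\le\delta$. Fix $j<k$, and replace $T_1,\ldots,T_j$ by their $\eta$-flat parts, one at a time. Each replacement changes the product by a combination of products with $j+1$ factors, whose coefficients have absolute sum at most $1/\eta$. Since $\widehat f_k$ is symmetric, the inner product of $\widehat f_k$ with each of these products is at most $a_{j+1}$ in absolute value. The final product has only flat factors, and one of them has order at least two because $j<k$. Proposition~\ref{prop:flat}(a) gives
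\[
a_j\le C\delta^c+k\eta^{-1}a_{j+1}\qquad(1\le j<k).
\]

Put $\eps_1=\eps$. Given $\eps_j$, choose the largest $\delta\le c$ with $C\delta^c\le\eps_j/2$, and set $\eps_{j+1}=\eps_j\eta/(2k)$. Then $a_{j+1}\le\eps_{j+1}$ implies $a_j\le\eps_j$. Also $\eps_{j+1}\ge(\eps_j/(2B))^{C'}$ for some $C'=C'(k,\alpha)$. After $k-1$ steps, we find that $m=\lceil k!/\eps_k^2\rceil$ is at most $(2B/\eps)^{C''}$ for some $C''=C''(k,\alpha)$. For this $m$ we have $a_k\le\eps_k$, and hence $a_1\le\eps$. The theorem follows from~\eqref{eq:a1}.\qed

\section{Proof of Theorem~\ref{thm:characterization}}\label{app:characterization}
Call a family of functions \emph{uniform} if the supremum of $\Delta_n(\cdot\,;\cP_p)$ over it tends to zero. By Proposition~\ref{prop:direct}, each $\cT_{p,m}$ is uniform. Sums and products of two members of $\cT_{p,m}$ belong to $\cT_{p,m'}$, where $m'$ depends only on $m$.

\paragraph{(b) implies (a).} Fix $t$ and $\eps$, and let $g$ be as in (b). For $n\ge n_0$, replacing $f$ by $g$ changes the expectation of $\cos(af+P)$ at $W_n$ by at most $t\eps$. The same holds at $Z$, since $Z\in\cP_p$. Because $|ag|\le tm^2$, the Taylor series of $\cos(ag)$ and $\sin(ag)$ show that $\cos(ag+P)$ is within $\eps$, in the supremum norm, of a member of $\cT_{p,m'}$ with $m'=m'(t,m,\eps)$. So the upper limit in (a) is at most $2(t+1)\eps$. Let $\eps\to0$.

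\paragraph{(a) implies (b).} As $a\to0$, we have $a^{-1}\sin(af)\to f$ and $2a^{-2}(1-\cos(af))\to f^2$ uniformly. Hence, for each $m$, the functions $fg$ and $(f-g)^2$, with $f\in\cF$ and $g\in\cT_{p,m}$, form uniform families. It therefore suffices to prove that
\begin{equation}\label{eq:gaussian-approx}
\lim_{m\to\infty}\ \sup_{f\in\cF}\ \inf_{g\in\cT_{p,m}}\|f-g\|_\gamma=0.
\end{equation}
Indeed, the uniformity of $(f-g)^2$ transfers this approximation from $Z$ to $W_n$.

Suppose that~\eqref{eq:gaussian-approx} fails. Then there are $\eps>0$ and functions $f^{(i)}\in\cF$ on $\R^{d_i}$ such that $f^{(i)}$ is at distance more than $\eps$ from $\cT_{p,i}$. Fix a nonprincipal ultrafilter. All limits in $i$, and the symbol $o(1)$, refer to it, and we often omit the index $i$. Let $\mathcal H_j$ be the ultraproduct of the spaces $(\R^{d_i})^{\otimes j}$. This is the Hilbert space of bounded sequences with the inner product $\lim_i\langle T^{(i)},U^{(i)}\rangle$, modulo null sequences. Tensor products and permutations of indices are well defined and continuous on these spaces.

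Call $T\in\mathcal H_j$ \emph{primitive} if $\lim_i\flat(T^{(i)})=0$. Every element of $\mathcal H_1$ is primitive. By choosing a maximizer in $\flat(T^{(i)})$ for each $i$, we see that the primitives form the orthogonal complement of the products $U\otimes_SU'$. By induction on $j$, the products of one or more primitives, with indices in any order, span a dense subspace of $\mathcal H_j$. Let $\mathcal A_j$ be the closed span of those products whose factors all have order at most $p$. Let $\mathcal B_j$ be the closed span of the remaining ones.

We use the following observation several times. Any contraction of several tensors, in which only indices of different factors are paired, has norm at most the product of the norms. Suppose that the indices by which a factor $T$ is joined to some single other factor form a nonempty proper subset of the indices of $T$. Contracting these two factors first, we may then replace $\|T\|_2$ by $\flat(T)$ in this bound. For primitive factors there are three consequences.
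\begin{enumerate}
\item[(1)] A factor of order greater than $p$ cannot share all its indices with a factor of order at most $p$. So $\mathcal A_j\perp\mathcal B_j$, and therefore $\mathcal A_j=\mathcal B_j^\perp$.
\item[(2)] Let $T$ be a product of primitives of orders greater than $p$, and let $U$ be a product of primitives of orders at most $p$. For the same reason, the product formula gives $\|I(T\otimes U)-I(T)I(U)\|_\gamma=o(1)$.
\item[(3)] Let $U_1,\ldots,U_r$ be primitives. In the product formula for $\prod_aI(U_a)$, the only terms that are not $o(1)$ are those in which some pairs of factors are contracted completely and the others are untouched. By induction on $r$, $I(U_1\otimes\cdots\otimes U_r)$ is within $o(1)$ of a fixed polynomial in $I(U_1),\ldots,I(U_r)$.
\end{enumerate}

Suppose that all the orders in (3) are at most $p$. Replace each $I(U_a)$ in that polynomial by $t^{-1}\sin(tI(U_a))$. By hypercontractivity, the error in $\|\cdot\|_\gamma$ tends to zero as $t\to0$, uniformly in $i$. By linearity and density we obtain:
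\begin{equation}\label{eq:low}
\text{for }U\in\mathcal A_j\text{ and }\theta>0\text{ there are }m\text{ and }g^{(i)}\in\cT_{p,m}\text{ with }\lim_i\|I(U^{(i)})-g^{(i)}\|_\gamma\le\theta.
\end{equation}

We now show that $\widehat f_j\perp\mathcal B_j$. By symmetry it suffices to consider $T\otimes U$ as in (2), where $T$ has at least one factor, $U$ may be the scalar $1$, and all factors have norm at most one. By (2) and~\eqref{eq:low},
\[
|\langle\widehat f_j,T\otimes U\rangle|=\lim_i\big|\E[(f\,I(U)I(T))(Z)]\big|\le\lim_i\big|\E[(fg\,I(T))(Z)]\big|+\sqrt{j!}\,\theta.
\]
The functions $f^{(i)}g^{(i)}/m^2$ are bounded by one and form a uniform family. Given a small $\delta$, fix $n$ so that all of them satisfy $\Delta_n(\cdot\,;\cP_p)\le\delta$. Along the ultrafilter, the factors of $T^{(i)}$ are eventually $(\delta/n)^C$-flat. Apply Proposition~\ref{prop:flat}, using part (a) if $p=1$ and part (b) otherwise. It bounds the last limit by $Cm^2\delta^c$. Letting $\delta\to0$ and then $\theta\to0$ proves the orthogonality.

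By (1), $\widehat f_j\in\mathcal A_j$ for every $j\ge1$. By noise stability, there is a $k$ such that $\|\sum_{j>k}f_j^{(i)}\|_\gamma\le\eps/3$ for all $i$. By~\eqref{eq:low}, there is an $m$ such that $\sum_{j\le k}f_j^{(i)}$ is within $\eps/3$ of $\cT_{p,m}$ for infinitely many $i$. For such an $i\ge m$, this contradicts the choice of $f^{(i)}$.\qed

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
Here constants depend only on $k$. Let $Q(x)=(k!\,d)^{-1/2}\sum_ah_k(x_a)$, so that $f=\sin Q$. As $d\to\infty$, the univariate central limit theorem gives $\E[Q(Z)\sin Q(Z)]\to e^{-1/2}$. Also
\[
\|Q^V\|_\gamma^2=d^{-1}\sum_{a,b}(\Pi_V)_{ab}^k\le\dim V/d.
\]
Pairing $(f-f^V)_k$ with the unit vector $Q$ shows that $\|(f-f^V)_k\|_\gamma\ge e^{-1/2}-o(1)-\sqrt{\dim V/d}$. This proves the second claim.

For the first claim, it suffices to show that $\Delta_n(f;\cP_1)\le C/\sqrt n$ when $\sqrt d\le n^{(k-3)/6}$. We use Lindeberg's method. Let $W$ be $n^{-1/2}$ times a sum of $n-1$ independent vectors from $\cP_1$, and let $X\in\cP_1$ be independent of $W$. In this proof $W(a)$ and $X(a)$ denote coordinates.

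Restrict $y$ to at most four coordinates. The Taylor coefficients of $\log\E e^{\langle y,W\rangle-\|y\|_2^2/2}$ vanish in order one. They are $O(1/n)$ in order two, and $O(n^{1-j/2})$ in order $3\le j\le4k$. In each order $j$ they are thus $O(n^{-j/6})$. After exponentiating, we see that a product of Hermite polynomials in at most four distinct coordinates of $W$, of total degree $j\le4k$, has mean $O(n^{-j/6})$.

For $1\le j\le k$, put $Q_j=d^{-1/2}\sum_ah_{k-j}(W(a))X(a)^j$, and expand $\E Q_j^4$. There are $O(d^{2+u/2})$ quadruples of indices in which exactly $u$ indices appear only once. By the preceding paragraph, each of them contributes $O(d^{-2}n^{-u(k-j)/6})$. Therefore
\[
(\E Q_j^4)^{1/4}\le C\max\{1,\sqrt d\,n^{-(k-j)/6}\}\le C\max\{1,n^{(j-3)/6}\}.
\]
Now $Q(W+tX)=Q(W)+(k!)^{-1/2}\sum_{j=1}^k\binom kjt^jQ_j$. For $|t|\le n^{-1/2}$, its first three derivatives in $t$ have $L_4$ norm at most $C$. It follows that $\E|\partial_t^3f(W+tX)|\le C$. Since the first two moments match, replacing one summand by a Gaussian vector changes the expectation of $f$ by at most $Cn^{-3/2}$. Summing over the $n$ replacements completes the proof.\qed

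\end{document}
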